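\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}_{\mathsf{test}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Harmless interpolation of noisy labels at the margin\\ requires overparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear regressor can fit noise harmlessly only if the number of features $d$ far exceeds the number of samples $n$. For classification error, the corresponding statement has been established only in special data models. We prove it for every noisy distribution, every feature map and every convex regularizer, when the classifier is trained with a hard margin and the last linear layer of the feature map has a Gaussian perturbation of any fixed relative size $\delta$. The excess test error is at least $(\delta/e)^{O(1+d/n)}$, and we show that the order of this exponent is optimal. The result covers the support vector machine on Gaussian random projections of arbitrary features. For general regularizers the perturbation cannot be removed. For the $\ell_1$ and $\ell_\infty$ margins we remove it, and show that $\ell_1$ can never achieve more than polynomial decay in $d/n$. The proofs rest on the Upper Bound Theorem for polytopes. They assume nothing about moments, covariance or the size of the margin.
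\end{abstract}

\section{Introduction}

A classifier is trained on $n$ pairs $(X_i,Y_i)$, some of whose labels are wrong. Classical advice is to leave those labels unfitted. Modern training fits all of them, and the resulting classifier often predicts well. For a linear model with $d$ features, training to convergence produces a \emph{maximum-margin} classifier, in a norm determined by the optimizer~\cite{soudry,gunasekar}.

Muthukumar, Vodrahalli, Subramanian and Sahai~\cite{mvss} identified the cost of such fitting in regression. With noise of variance $\sigma^2$, and under mild conditions on the features, every interpolator pays about $\sigma^2n/d$ in squared error. Harmless interpolation therefore requires $d/n\to\infty$. They closed by asking what happens for classification losses, and predicted similar effects.

Their argument does not carry over, because a score can be far from its target and still have the right sign. A polynomial of degree $2n$ can have an arbitrarily narrow dip at each mislabeled point and be positive everywhere else. So a linear model with $O(n)$ features can contain interpolators whose excess classification error is arbitrarily small. What matters is whether training finds them. \textbf{With a sufficiently clever choice of features and norm, can margin maximization fit noisy labels harmlessly using only $O(n)$ features? If not, how many does it need?}

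Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound (Theorem~\ref{thm:main}) on the excess error of \emph{every} hard-margin rule, for \emph{every} noisy distribution and feature map, after a small random linear distortion of the features. Harmless interpolation then forces $d/n\to\infty$ (Corollary~\ref{cor:necessary}).
\item For undistorted features, the same bound holds for some classifier of nearly maximal Euclidean margin (Corollary~\ref{cor:near}).
\item We match the exponent up to a constant, jointly in $d/n$ and the size of the distortion (Theorem~\ref{thm:upper}).
\item We prove lower bounds with no distortion for the $\ell_1$ and $\ell_\infty$ margins (Theorem~\ref{thm:lp}).
\end{enumerate}
The distortion is necessary at the generality of Theorem~\ref{thm:main} (Example~\ref{ex:poly}). We do not settle whether it can be removed for the exact Euclidean maximum-margin classifier.

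\subsection{Related work}

We discuss lower bounds in regression, results for classification, and the sources of our techniques.

\subsubsection{The price of interpolation in regression}

Bartlett, Long, Lugosi and Tsigler~\cite{bllt} showed that minimum-norm regression needs many more effective directions than samples. Holzm\"uller~\cite{holz} and Ghosh and Belkin~\cite{ghosh} extended the $n/d$ bound of~\cite{mvss} to very general features. These results concern squared error and give no lower bound on classification error. Indeed, classification can succeed when regression fails~\cite{classreg}.

\subsubsection{Margin classifiers on noisy data}

Sufficient conditions for harmless interpolation are known for Gaussian and sub-Gaussian mixtures~\cite{chatterji,cao} and for other high-dimensional models~\cite{shamir}. For Gaussian features with $d$ proportional to $n$, the limiting error is known for the $\ell_2$ margin~\cite{mrsy} and the $\ell_1$ margin~\cite{liangsur}.

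The closest negative results are recent. Chen and El Alaoui~\cite{chen} show that interpolators are inconsistent in proportional Gaussian models. Buna, Liu and Rebeschini~\cite{buna} bound the error of all interpolators of a Gaussian mixture from below. The polynomial example shows that bounds on \emph{all} interpolators cannot extend to arbitrary features. Laws of robustness~\cite{bubeck,vonberg} also demand overparameterization, but they concern smoothness or stability under isoperimetry. We know of no earlier proof that $d/n\to\infty$ is necessary for classification accuracy that leaves the data distribution, the raw features and the size of the margin unrestricted.

\subsubsection{Geometry and counting}

Our perturbation model follows the smoothed analysis of Spielman and Teng~\cite{st}. Lemma~\ref{lem:fixed} is the sampling argument of Clarkson and Shor~\cite{cs} applied to McMullen's Upper Bound Theorem~\cite{mcmullen}. The union bound over support vectors comes from sample compression~\cite{lw}. Gaussian changes of measure appear in PAC-Bayes margin bounds~\cite{lst}, and random subspaces are a classical way to measure the angles of a polytope~\cite{as}. The final bound has the form of the space bound for approximate membership testers~\cite{carter}. The main new step is Lemma~\ref{lem:transfer}. It moves a classifier with $d$ free weights into a much smaller space that is independent of the mislabeled inputs.

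\section{Problem Setting}

The sample consists of $n$ independent copies of $(X,Y)$, where $X$ lies in a standard Borel space and $Y\in\{-1,1\}$. Let $h$ be a Bayes classifier and let $\eta(x)=\Pr[Y\ne h(x)\mid X=x]\le 1/2$.

\begin{definition}
The \textbf{excess test error} of a score function $f$ is
\[
\err(f):=\Pr[Y\neq \operatorname{sgn} f(X)]-\Pr[Y\neq h(X)],
\]
where the probability is over a fresh pair. Zero scores may be resolved in any way.
\end{definition}

Our only assumption on the distribution is that it has some label noise.

\begin{assumption}\label{as:noise}
For some $\bar\eta<1/2$, we have $\rho:=\Pr[Y\ne h(X),\ \eta(X)\le\bar\eta]>0$.
\end{assumption}

This holds whenever $\Pr[0<\eta(X)<1/2]>0$. For a constant noise rate $\eta$ we take $\rho=\bar\eta=\eta$. Call an example \emph{marked} if $Y\ne h(X)$ and $\eta(X)\le\bar\eta$, and let $\nu$ be the law of the input of a marked example. Each disagreement with $h$ costs $1-2\eta(X)$, so
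\begin{equation}\label{eq:excess}
\err(f)\ \ge\ (1-2\bar\eta)\,\rho\;\nu\{hf<0\}.
\end{equation}

\begin{definition}[Perturbed features]\label{def:features}
Let $b$ be any measurable map into $\R^D$, where $D$ is arbitrary. Let $M_0\in\R^{d\times D}$ have operator norm at most $1$, and let $0<\delta\le1$. The \textbf{$\delta$-perturbed features} are
\[
a(x)=Mb(x),\qquad M=M_0+\frac{\delta}{\sqrt d}\,G,
\]
where $G$ has i.i.d.\ standard normal entries and is independent of the data.
\end{definition}

The same $M$ is used for training and testing. Both $b$ and $M_0$ may depend on $n$ and on the distribution. We consider scores $f_{w,\beta}(x)=\ip{w}{a(x)}+\beta$.

\begin{definition}[Margin rule]\label{def:rule}
For each $W\subseteq[n]$, let $\psi_W\in\R^{d+1}$ be a measurable function of the sample $(X_i,Y_i)_{i\le n}$ and the vectors $(a(X_i))_{i\in W}$. A \textbf{margin rule} either returns nothing, or returns $\hat f=f_{\psi_W}$ for some $W$ such that
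\[
Y_i\hat f(X_i)=1\quad(i\in W),\qquad Y_i\hat f(X_i)>0\quad(i\in[n]).
\]
The choice of $W$ may depend on everything.
\end{definition}

In words, the output interpolates the labels, and it uses the perturbation only through the examples that lie exactly on the margin.

\section{The fundamental price of interpolation at the margin}

The following result limits all margin rules at once.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:noise} holds and $\rho n\ge24$. Consider any $\delta$-perturbed features and any margin rule. With probability at least $1-4e^{-\rho n/8}$, the rule either returns nothing or returns $\hat f$ with
\begin{equation}\label{eq:main}
\err(\hat f)\ \ge\ (1-2\bar\eta)\,\rho\,\exp\left(-1000\,\frac{n+d\ln(e/\delta)}{\rho n}\right).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof}. We have not optimized the constant. The bound does not depend on $D$, and the following examples show its scope.

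\begin{example}[Every convex regularizer]\label{ex:convex}
Let $\Phi:\R^{d+1}\to(-\infty,\infty]$ be closed and convex. Solve
\begin{equation}\label{eq:svm}
\min\ \Phi(w,\beta)\quad\text{subject to}\quad Y_if_{w,\beta}(X_i)\ge1\quad(i\in[n]).
\end{equation}
If the minimum is finite and attained, return the minimizer of least Euclidean norm. This is a margin rule, with $\psi_W$ the solution under the constraints in $W$ alone. To see this, let $W$ be the set of tight constraints. If the relaxed problem had a better point, a short step toward it would improve the original solution.

The choice $\Phi=\|w\|_2$ is the support vector machine (SVM). Every other norm is allowed, and $\Phi$ may force $\beta=0$.
\end{example}

\begin{example}[Exact fits to the labels]
Any algorithm that solves $f_{w,\beta}(X_i)=Y_i$ for all $i$ from the training data is a margin rule with $W=[n]$. This includes minimum-norm least squares, basis pursuit, orthogonal matching pursuit run to completion, and the hybrid interpolators of~\cite{mvss}.
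\end{example}

\begin{example}[Random projections]\label{ex:proj}
Take $M_0=0$ and $\delta=1$. The features are then $d$ independent Gaussian processes whose covariance is proportional to the kernel $\ip{b(x)}{b(x')}$. This kernel is arbitrary, of any finite rank. Nothing needs to be added to this model for Theorem~\ref{thm:main} to apply.
\end{example}

\begin{example}[A small change of coordinates]\label{ex:coord}
Take $D=d$ and $M_0=I$. Then $M$ is almost surely invertible, so the set of available classifiers is the same as for the raw features. Only the regularizer is distorted. Harmless interpolators may still exist, but a margin rule will not select them unless $d\gg n$.
\end{example}

\begin{example}[The perturbation is necessary]\label{ex:poly}
Let $T=T(X)$ be uniform on $[0,1]$ and use the unperturbed features $a(x)=h(x)(1,T,\dots,T^{2n})$. Fix $\varepsilon>0$, force $\beta=0$, and take
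\[
\Phi(w)=\max\big\{\varepsilon,\ \E\,(1-h(X)\ip{w}{a(X)})_+\big\}.
\]
For large $A$, the score $h(x)\big(A\prod_{i:Y_i\ne h(X_i)}(T-T_i)^2-1\big)$ is feasible in~\eqref{eq:svm} and has $\Phi=\varepsilon$. So this convex rule has excess error at most $\varepsilon$ with $d=2n+1$.
\end{example}

\subsection{Converse: Overparameterization is necessary}

\begin{corollary}\label{cor:necessary}
Fix $\delta\in(0,1]$ and a distribution with $\Pr[0<\eta(X)<1/2]>0$. For each $n$, choose any $\delta$-perturbed features of dimension $d_n$ and any margin rule. If the rule returns a classifier with probability tending to one, and its excess error tends to zero in probability, then $d_n/n\to\infty$.
\end{corollary}

For fixed noise and $\delta$, the bound~\eqref{eq:main} has two useful readings.
\begin{enumerate}
\item If $d=\gamma n$ for a constant $\gamma$, the excess error stays above a constant.
\item Excess error $n^{-c}$ requires $d=\Omega(n\ln n)$.
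\end{enumerate}

We also obtain a statement about features that are not perturbed.

\begin{corollary}\label{cor:near}
Suppose that Assumption~\ref{as:noise} holds, $\rho n\ge 24$ and $0<\delta<1/6$. Let $b$ be any feature map into $\R^d$. With probability at least $1-12e^{-\rho n/8}$, either the sample is not separable, or some separating classifier has Euclidean margin at least $1-6\delta$ times the maximum and satisfies~\eqref{eq:main}.
\end{corollary}

For example, no guarantee of harmless interpolation with $d=O(n)$ can apply to all classifiers that achieve $99\%$ of the maximum margin.

\subsection{The possibility of harmless interpolation}

The exponent in Theorem~\ref{thm:main} has the right order.

\begin{theorem}\label{thm:upper}
Let the law of $X$ be non-atomic and let the noise rate be a constant $\eta\in(0,1/2)$. There are absolute constants $c,\delta_0>0$ and a constant $C_\eta$ such that the following hold for $n\ge C_\eta$ and $d\ge C_\eta n$.
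\begin{enumerate}
\item[(a)] For some random projection features (Example~\ref{ex:proj}), the SVM without intercept satisfies
\[
\err\le\exp\big(-(1-2\eta)^2d/(128n)\big)
\]
with probability at least $0.9$.
\item[(b)] For every $\delta\le\delta_0$, some $\delta$-perturbed features and some margin rule satisfy $\err\le\delta^{cd/n}$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

Rescaling the features does not affect the SVM, so (a) is available at every $\delta$. Under the hypotheses of Theorem~\ref{thm:upper}, the best excess error over all features and margin rules is therefore
\[
\exp\Big(-\Theta_\eta\big(\tfrac dn\ln\tfrac e\delta\big)\Big).
\]
This is the counterpart of the rate $\Theta(\sigma^2n/d)$ in regression. We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.

\subsection{Proof of Theorem~\ref{thm:main}, Corollaries~\ref{cor:necessary} and~\ref{cor:near}}\label{sec:proof}

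The margin may be exponentially small relative to $\|w\|$. Rounding the weights can then destroy the fit, so we cannot simply count rounded classifiers. We will count low-dimensional \emph{spaces} of classifiers instead. The following lemma, proved in Appendix~\ref{app:fixed}, handles one such space.

\begin{lemma}\label{lem:fixed}
Let $x_1,\dots,x_k$ be i.i.d.\ with law $\nu$, where $k\ge2$. Let $V$ be a fixed linear space of measurable functions with $\dim V\le 3k/2$. For $0<\varepsilon\le1/2$,
\[
\Pr\big[\exists g\in V:\ g(x_i)<0\text{ for all }i,\ \ \nu\{g<0\}\le\varepsilon\big]\ \le\ e^{6k}\varepsilon^{k/4}.
\]
\end{lemma}

\paragraph{Setup.}
Let $F\subseteq[n]$ index the marked examples and put $k=|F|$. By the Chernoff bound, $k\ge\rho n/2\ge12$ except with probability $e^{-\rho n/8}$. For the rest of the proof we condition on such an $F$ and on all unmarked examples. The marked inputs are then i.i.d.\ with law $\nu$. Write
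\[
s=n+d,\qquad \sigma=\delta/\sqrt d,\qquad b_i=b(X_i),\qquad \varepsilon=\big(\delta^de^{-61s}\big)^{8/k}.
\]
Call $f$ \emph{harmless} if $h(X_i)f(X_i)<0$ for every $i\in F$ and $\nu\{hf<0\}\le\varepsilon$. An interpolator always meets the first condition. Also $\var\relax\varepsilon$ is at least the exponential factor in~\eqref{eq:main}. By~\eqref{eq:excess}, it suffices to show that the output is harmless with probability at most $3e^{-n/4}$.

Define the cone
\[
\mathcal H=\{\theta\in\R^D:\ \ip{\theta}{b(\cdot)}+\beta\text{ is harmless for some }\beta\in\R\}.
\]
It depends only on the sample. If $f_{w,\beta}$ is harmless, then $M^\top w\in\mathcal H$.

Fix $W\subseteq[n]$ and a vector $m\in\R^D$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{b_i:i\in W\}$ and put $P^\perp=I-P$. Let $W_0=W\setminus F$, and define
\[
U=\operatorname{span}\big\{(Y_i)_{i\in W_0},\ (1)_{i\in W_0},\ (\ip m{b_i})_{i\in W_0}\big\}\subseteq\R^{W_0}.
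\]
Call $y\in\R^D$ \emph{admissible} if
\[
Py=y,\qquad \|y\|\le4\sqrt s,\qquad (\ip y{b_i})_{i\in W_0}\in U.
\]
For an independent standard Gaussian vector $Z\in\R^D$, set
\[
p(y)=\Pr{}_Z\big[m+\sigma(y+P^\perp Z)\in\mathcal H\big].
\]

\begin{lemma}\label{lem:transfer}
Let $y$ be any measurable function of the sample and $G$. Then
\[
\E\big[p(y)\,\mathbf 1\{y\text{ admissible}\}\big]\ \le\ 2\cdot3^{100s}e^{6k}\varepsilon^{k/4}.
\]
\end{lemma}

We first deduce the theorem, and then prove the lemma.

\paragraph{Step 1: one set of support vectors.}
Write $\psi_W=(w,\beta)$. Let $\mathcal F$ be generated by the sample and $GP$. For $i\in W$ we have $a(X_i)=M_0b_i+\sigma GPb_i$, so $\psi_W$ is $\mathcal F$-measurable.

Fix a $\delta$-net $\mathcal N$ of the unit sphere of $\R^d$ with $|\mathcal N|\le(3/\delta)^d$. For $u_0\in\mathcal N$, let $\Omega_{W,u_0}\in\mathcal F$ be the event that
\[
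w\ne0,\qquad f_{w,\beta}(X_i)=Y_i\ \ (i\in W),\qquad \|GP\|\le3\sqrt s,\qquad \|u-u_0\|\le\delta,
\]
where $u=w/\|w\|$. Take $m=M_0^\top u_0$ and $v=M_0^\top(u-u_0)/\sigma$. On this event $\|v\|\le\sqrt d$, and
\begin{equation}\label{eq:split}
M^\top u=m+\sigma\big(y+P^\perp v+P^\perp G^\top u\big),\qquad y:=P(G^\top u+v).
\end{equation}
The vector $y$ is admissible. Its norm is at most $3\sqrt s+\sqrt d$, and for $i\in W$,
\[
\sigma\ip y{b_i}=\frac{Y_i-\beta}{\|w\|}-\ip m{b_i}.
\]
Given $\mathcal F$, the term $P^\perp G^\top u$ in~\eqref{eq:split} has the law of $P^\perp Z$. The likelihood ratio of $P^\perp(Z+v)$ with respect to $P^\perp Z$ has second moment $e^{\|P^\perp v\|^2}\le e^d$. By Cauchy--Schwarz, on $\Omega_{W,u_0}$,
\[
\Pr[M^\top u\in\mathcal H\mid\mathcal F]\le e^{d/2}\sqrt{p(y)}.
\]
Jensen's inequality and Lemma~\ref{lem:transfer} now give
\begin{equation}\label{eq:one}
\Pr[\Omega_{W,u_0},\ M^\top u\in\mathcal H]\le e^{d/2}\big(2\cdot3^{100s}e^{6k}\varepsilon^{k/4}\big)^{1/2}.
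\end{equation}

\paragraph{Step 2: the union bound.}
There are at most $2^n(3/\delta)^d$ pairs $(W,u_0)$. Since $k\le n$, the sum of~\eqref{eq:one} over these pairs is at most
\[
\delta^{-d}e^{60s}\varepsilon^{k/8}=e^{-s}.
\]
A harmless output can escape this count in two ways. First, $\|GP\|$ may exceed $3\sqrt s$ for some $W$. By Fact~\ref{fact:gauss} with $t=\sqrt{2s}$, this has probability at most $2^ne^{-s}$. Second, the output may have $w=0$. Lemma~\ref{lem:fixed} with $V=\operatorname{span}\{h\}$ bounds this probability by $e^{6k}\varepsilon^{k/4}\le e^{-s}$. The total is at most $3e^{-n/4}$, which proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We construct a random space $V$ of dimension at most $k+6$ that is independent of the marked inputs. We then find in $V$ a function with exactly the Gaussian law that defines $p(y)$.

\emph{The space.} Put $q=100s$ and let $H\in\R^{D\times q}$ be a new, independent standard Gaussian matrix. Define subspaces $K\subseteq E_0\subseteq\R^q$ by
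\[
K=\ker(PH),\qquad E_0=\{c:\ (\ip{Hc}{b_i})_{i\in W_0}\in U\}.
\]
The map $c\mapsto(\ip{Hc}{b_i})_{i\in W}$ sends $E_0$ into $U\times\R^{W\cap F}$ and has kernel $K$. So $K$ has codimension at most $k+3$ in $E_0$. Also $\dim E_0\ge q-n\ge k+4$.

Using fresh randomness, choose a uniformly random subspace $\Lambda\subseteq E_0$ of dimension $k+4$. Counting dimensions gives
\begin{equation}\label{eq:meet}
\Lambda\cap K\ne\{0\}.
\end{equation}
Let $V$ be spanned by the constants, the function $\ip m{b(\cdot)}$, and the functions $\ip{Hc}{b(\cdot)}$ for $c\in\Lambda$. Then $\dim V\le k+6\le3k/2$. The definition of $E_0$ uses only $H$ and the unmarked examples, so $V$ is independent of the marked inputs. Lemma~\ref{lem:fixed}, applied to $hV$, gives
\begin{equation}\label{eq:V}
\Pr[V\text{ contains a harmless function}]\le e^{6k}\varepsilon^{k/4}.
\end{equation}

\emph{The function.} Condition on the sample and $G$, and suppose that $y$ is admissible. We claim that, with probability at least $3^{-q}/2$, we can choose
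\begin{equation}\label{eq:c}
c\in\Lambda,\qquad \|c\|=1,\qquad PHc=y,
\end{equation}
without using $P^\perp H$. It suffices to find a solution with $\|c\|\le1$. By~\eqref{eq:meet}, we can then add a vector of $\Lambda\cap K$ to make the norm exactly one. This settles the case $y=0$, so assume $y\neq0$.

The projection $P$ has rank at most $n$. By Fact~\ref{fact:gauss}, with probability at least $1/2$ the least singular value of $PH$, as a map to the range of $P$, is at least
\[
\sqrt q-\sqrt n-\sqrt s\ge8\sqrt s.
\]
Fix $PH$ with this property. The minimum-norm solution $c_0$ of $PHc_0=y$ is orthogonal to $K$ and has $\|c_0\|\le1/2$. It lies in $E_0$ because $y$ is admissible.

Put $E=K\oplus\R c_0\subseteq E_0$, and choose a uniform unit vector $c_1$ in $\Lambda\cap E$. The law of $\Lambda$ is invariant under all orthogonal maps of $E_0$, so $c_1$ is uniform on the unit sphere of $E$. By Fact~\ref{fact:net}, with probability at least $3^{-q}$ it lies within distance $1$ of $c_0/\|c_0\|$. In that case $\ip{c_1}{c_0}\ge\|c_0\|/2$. The vector
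\[
c_2=\frac{\|c_0\|^2}{\ip{c_1}{c_0}}\,c_1\in\Lambda
\]
then differs from $c_0$ by an element of $K$, and $\|c_2\|\le2\|c_0\|\le1$. This proves the claim.

Given the sample, $E_0$ is a function of $PH$. So the whole construction is conditionally independent of $P^\perp H$. By~\eqref{eq:c}, the vector $Hc=y+P^\perp Hc$ has the conditional law of $y+P^\perp Z$. Thus $m+\sigma Hc\in\mathcal H$ with conditional probability $p(y)$, and in that case $V$ contains a harmless function. The left side of~\eqref{eq:V} is therefore at least
\[
\tfrac12\,3^{-q}\,\E\big[p(y)\mathbf 1\{y\text{ admissible}\}\big],
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:necessary}]
Assumption~\ref{as:noise} holds for some fixed $\bar\eta$ and $\rho$. Along any subsequence on which $d_n/n$ is bounded, the right side of~\eqref{eq:main} is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
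Perturb $b$ as in Example~\ref{ex:coord}. With probability at least $1/3$, independently of the sample, $\|G\|\le3\sqrt d$. The singular values of $M$ then lie in $[1-3\delta,1+3\delta]$.

Suppose that the sample is separable. Let $\theta^*$ and $\hat w$ be the SVM weights for $b$ and $Mb$. The vector $M^{-\top}\theta^*$ is feasible for the second problem, so
\[
\|M^\top\hat w\|\le\frac{1+3\delta}{1-3\delta}\,\|\theta^*\|.
\]
Hence $M^\top\hat w$, with its intercept, has margin at least $1-6\delta$ times the maximum for $b$. If the conclusion of the corollary fails for this sample, then this classifier violates~\eqref{eq:main}. By Theorem~\ref{thm:main}, such samples have probability at most $3\cdot4e^{-\rho n/8}$.
\end{proof}

\section{Order-optimal interpolators}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. Write $\xi_i=Y_ih(X_i)$. These signs are independent of the inputs and have mean $\mu=1-2\eta$. Since $X$ is non-atomic, any of the random variables used below can be realized as a measurable function of $X$. We multiply all raw features by $h(x)$ and use no intercept. We may therefore take $h\equiv1$ and $Y_i=\xi_i$.

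\subsection{The support vector machine}

This is a Gaussian mixture calculation of the kind studied in~\cite{chatterji,cao}. Let $J(X)$ be uniform on a set of at least $n^2e^d$ positive integers. Take $b=\mathbf e_0+\mathbf e_J$, a sum of two coordinate vectors. Up to scale, $a=g_0+g_J$, where the $g_j$ are the columns of $G$.

Put $\kappa=\mu^2/100$ and let $\hat\mu$ be the mean of the $\xi_i$. For large $C_\eta$, the following all hold with probability at least $0.95$:
\begin{itemize}
\item the indices $J_1,\dots,J_n$ are distinct;
\item $\hat\mu\ge\mu/2$;
\item the Gram matrix of $g_0,g_{J_1},\dots,g_{J_n}$ has spectrum in $[(1-\kappa)d,(1+\kappa)d]$.
\end{itemize}
The SVM solution lies in the span of these $n+1$ vectors. Parametrize the span by $z_0=\ip w{g_0}$ and $z_i=\ip w{g_{J_i}}$. The constraints become $\xi_i(z_0+z_i)\ge1$, and $\|z\|^2/(d\|w\|^2)\in[1-\kappa,1+\kappa]$.

The point $z_0=\hat\mu$, $z_i=\xi_i-\hat\mu$ is feasible. For $n\ge8$ it has $\|z\|^2\le n(1-7\hat\mu^2/8)$. So the SVM solution satisfies $\|w\|^2\le2n/d$ and
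\[
\|z\|^2\le(1+3\kappa)\,n(1-7\hat\mu^2/8)<n(1-3\hat\mu^2/4).
\]
Every feasible point has $\|z\|^2\ge\sum_i(1-\xi_iz_0)_+^2$. This sum is nonincreasing for $z_0\le\hat\mu$, and it equals $n(1-3\hat\mu^2/4)$ at $z_0=\hat\mu/2$. Hence the SVM has $z_0>\hat\mu/2\ge\mu/4$.

Averaged over the unused columns of $G$, the probability of a nonpositive test score is at most
\[
e^{-z_0^2/(2\|w\|^2)}+e^{-d}\le e^{-\mu^2d/(64n)}+e^{-d}.
\]
Markov's inequality proves (a). \qed

\subsection{A hybrid interpolator with Fourier features}

We follow the two-step pattern of~\cite{mvss}. The first step produces a score that is large at most inputs and zero at every training point. The second step fits the residuals.

\paragraph{Features.}
Set
\[
r=\min\{n,\lfloor\tfrac1{10}\ln\tfrac1\delta\rfloor\},\qquad B=\lceil 8n/r\rceil,\qquad L=\lfloor d/(54n)\rfloor,\qquad q=d-LB(2r+1).
\]
For small $\delta_0$ and $d\ge54n$, we have $r,L\ge1$ and $B(2r+1)\le27n$. Thus $q\ge d/2\ge27n$.

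Let $X$ determine independent variables $J_1,\dots,J_L$ uniform on $[B]$, $T_1,\dots,T_L$ uniform on $[0,1)$, and $Z\sim N(0,I_q)$. For each $\ell\le L$ and $j\le B$, include the raw features
\[
\sqrt B\,\mathbf 1\{J_\ell=j\}\cdot\big(1,\ \sqrt2\cos2\pi tT_\ell,\ \sqrt2\sin2\pi tT_\ell\ :\ 1\le t\le r\big).
\]
Append $Z$. Then $D=d$ and $\|b\|^2=d-q+\|Z\|^2$. Take $M_0=I$. Let $G_1$ consist of the first $d-q$ rows of $G$, and $G_2$ of the remaining rows.

\paragraph{First step.}
For an input $x$, put $I_\ell(x)=\{i:J_\ell(X_i)=J_\ell(x)\}$ and
\[
p_\ell(x)=\mathbf 1\{|I_\ell(x)|\le r\}\prod_{i\in I_\ell(x)}\sin^2\pi\big(T_\ell(x)-T_\ell(X_i)\big).
\]
This function lies in the span of the $\ell$th group of features, which is orthonormal. It takes values in $[0,1]$ and vanishes at all training points. So the coefficient vector $w_1$ of $S=\sum_\ell p_\ell$ has $\|w_1\|^2\le L$.

We show that $S$ is rarely small. Averaging over the sample and a fresh input,
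\[
\Pr[|I_\ell|>r]\le(e/8)^r\,\mathbf 1\{r<n\}\le e\,\delta^{1/10}.
\]
We also have $e^{-t}\le t^{-1/4}$ for $t>0$ and $\int_0^1|\sin\pi t|^{-1/2}\,dt\le2$. It follows that
\[
\E\,e^{-p_\ell/\sqrt\delta}\le e\,\delta^{1/10}+2^r\delta^{1/8}\le4\delta^{1/20}.
\]
The variables $p_\ell(X)$ are independent, so
\begin{equation}\label{eq:small}
\Pr\big[S(X)\le3L\sqrt\delta\,\big]\le\big(4e^3\delta^{1/20}\big)^L.
\end{equation}

\paragraph{Second step.}
Put $\zeta_i=\xi_i-\ip{w_1}{G_1b_i}/\sqrt d$. Let $w_2\in\R^q$ be the minimum-norm solution of
\[
\ip{w_2}{Z_i}=\zeta_i,\qquad \ip{w_2}{G_2b_i}=0\qquad(i\in[n]).
\]
Return $w=(w_1/\delta,\,w_2)$. Its score is
\begin{equation}\label{eq:score}
\hat f=\frac S\delta+\ip{w_2}Z+\frac{\ip{w_1}{G_1b}}{\sqrt d}+\frac{\delta\ip{w_2}{G_2b}}{\sqrt d}.
\end{equation}
Thus $\hat f(X_i)=\xi_i$ for every $i$. The construction uses $G$ only through $Gb_i=\sqrt d\,(a(X_i)-b_i)/\delta$. So it is a margin rule with $W=[n]$.

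The $b_i$ are almost surely linearly independent. The vectors $G_2b_i$ therefore span a uniformly random $n$-dimensional subspace that is independent of the sample. Projecting the $Z_i$ onto its complement gives a standard Gaussian $(q-n)\times n$ matrix. Except with probability $e^{-n/2}$, its least singular value is at least $\sqrt{q-n}-2\sqrt n\ge\sqrt{d/6}$. Also $\E\|\zeta\|^2\le n(1+L)\le d/27$. So the event $\mathcal G=\{\|w_2\|^2\le6\}$ has probability at least $1-1/27-e^{-n/2}$.

\paragraph{Test error.}
Each of the last three terms in~\eqref{eq:score} is conditionally a centered Gaussian.
\begin{itemize}
\item Given the sample and $G$, the first has variance at most $6$ on $\mathcal G$.
\item Given the sample and the test input, the second has variance at most $L\|b\|^2/d$.
\item For the third, condition also on $Gb_1,\dots,Gb_n$. The equations $\ip{w_2}{G_2b_i}=0$ make its mean zero. On $\mathcal G$ its variance is at most $6\delta^2\|b\|^2/d\le L\|b\|^2/d$.
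\end{itemize}
We have $\E e^{L\|b\|^2/(2d)}\le e^{L/2}(1-L/d)^{-q/2}\le e^{3L}$. So each of these terms $N$ satisfies $\E[\mathbf 1_{\mathcal G}e^{-N}]\le e^{3L}$. If $\hat f(X)\le0$, then either $S(X)\le3L\sqrt\delta$, or one of the three terms is at most $-L/\sqrt\delta$. By~\eqref{eq:small},
\[
\Pr[\mathcal G,\ \hat f(X)\le0]\le\big(4e^3\delta^{1/20}\big)^L+3e^{3L-L/\sqrt\delta}\le\frac{\delta^{L/30}}{100}
\]
for small $\delta_0$. Markov's inequality and $L\ge d/(108n)$ prove (b). \qed

\section{Interpolation by linear programming}

Two important margins need no perturbation. The $\ell_1$ margin arises from boosting and the $\ell_\infty$ margin from sign gradient descent~\cite{gunasekar}. Both versions of~\eqref{eq:svm} are linear programs. For $\ell_1$, write $w=w^+-w^-$ with $w^\pm\ge0$. For $\ell_\infty$, minimize $t$ subject to $-t\le w_j\le t$. We consider solutions given by optimal vertices, which covers every case in which the optimizer is unique.

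\begin{theorem}\label{thm:lp}
Suppose that Assumption~\ref{as:noise} holds and $\rho n\ge4$. Let $a$ be any measurable feature map into $\R^d$. Each of the following holds with probability at least $1-2e^{-\rho n/8}$.
\begin{enumerate}
\item Every vertex solution for $\Phi=\|w\|_\infty$ has
\[
\err\ge(1-2\bar\eta)\,\rho\,\exp\Big(-\frac{64n+12d}{\rho n}\Big).
\]
\item If $d\ge n$, every vertex solution for $\Phi=\|w\|_1$ has
\[
\err\ge(1-2\bar\eta)\,\rho\,e^{-80/\rho}\,(n/d)^{8/\rho}.
\]
\end{enumerate}
\end{theorem}

The second statement is a distribution-free analogue, for classification, of the bound on parsimonious interpolators in~\cite{mvss}. The SVM can have error exponentially small in $d/n$. No choice of features gives the $\ell_1$ margin better than polynomial decay.

\begin{proof}
Condition as in Section~\ref{sec:proof}, with $k\ge\rho n/2\ge2$. Each program has $2d$ inequalities that do not involve the data. At a vertex, the tight ones form a set from a fixed list of $N$ possibilities. For $\ell_\infty$ we may take $N=4^d$. For $\ell_1$, a vertex has at most $n$ nonzero entries in $(w^+,w^-)$, so $N\le\sum_{j\le n}\binom{2d}j\le(2ed/n)^n$.

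A vertex is the unique solution of its tight constraints. Discard the at most $k$ of these that come from marked examples. The remaining equations define an affine space of dimension at most $k$. It belongs to a list of at most $2^nN$ such spaces, none of which depends on the marked inputs. The scores from each space span at most $k+1\le3k/2$ dimensions.

Put $\varepsilon=(e^{8n}N)^{-4/k}$. By Lemma~\ref{lem:fixed}, the probability that some vertex is harmless is at most $2^nNe^{6k}\varepsilon^{k/4}\le e^{-n}$. Now apply~\eqref{eq:excess} with $\varepsilon\ge\exp(-(64n+8\ln N)/(\rho n))$.
\end{proof}

\section{Conclusions}

We draw three conclusions about interpolating noisy labels.
\begin{enumerate}
\item The prediction of~\cite{mvss} holds for hard-margin classification. Once the features are slightly distorted, harmless interpolation needs $d/n\to\infty$, for every noisy distribution and every convex regularizer.
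\item The reason differs from that in regression. A model with $O(n)$ features can contain harmless interpolators, but a margin rule can select them only through precise alignment of the features and the regularizer.
\item At a constant noise rate, excess error $\varepsilon$ takes on the order of $n\big(1+\ln(1/\varepsilon)/\ln(e/\delta)\big)$ features. Each feature acts like $\Theta(\ln(e/\delta))$ bits of memory, although the learner computes with exact real numbers.
\end{enumerate}

\subsection{Future Directions}

The main open case is the exact Euclidean SVM on arbitrary unperturbed features. We conjecture that it also needs $d/n\to\infty$. Example~\ref{ex:poly} shows that a proof must use more than convexity. By Corollary~\ref{cor:near}, in any counterexample the SVM would be accompanied by inconsistent classifiers of nearly the same margin.

It would also be useful to treat smooth losses at finite training time, where every example affects the solution, and networks that learn their features from the sample.

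\appendix
\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

Put $m=\lfloor3k/2\rfloor$, $r=\lfloor m/2\rfloor$ and $N=\lceil k/\varepsilon\rceil$. Then $N\ge2k\ge m+1$ and $k-r\ge k/4$. Given $N$ labeled points in $\R^m$, a \emph{$k$-set} is a set of $k$ of them that a hyperplane strictly separates from the others.

\paragraph{Counting $k$-sets.}
We claim that there are at most $2^{2m+k+1}\binom Nr$ of them. A small perturbation preserves every $k$-set, so we may assume that the points are in general position.

For a $k$-set $S$, consider the affine functions that are nonpositive on $S$ and nonnegative on the other points. They form a nonzero pointed polyhedral cone. An extreme ray of this cone vanishes at exactly $m$ points. It defines an oriented hyperplane with at most $k$ points strictly on its negative side. The set $S$ consists of those points together with some of the $m$ points on the hyperplane. So if there are $T$ such oriented hyperplanes, there are at most $2^mT$ sets $S$.

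Keep each point independently with probability $1/2$. For each of the $T$ hyperplanes, with probability at least $2^{-m-k}$ we keep its $m$ points and none of the points on its negative side. It then defines a facet of the convex hull of the kept points. (If exactly $m$ points are kept, we count two oriented facets.) Fact~\ref{fact:ubt} gives $2^{-m-k}T\le2\binom Nr$, which proves the claim.

\paragraph{Additional samples.}
A spanning list of $m$ functions for $V$ maps the inputs into $\R^m$. Suppose that the event in the lemma occurs, and choose a witness $g$. This choice can be made measurably: the set $\{g\in V:\nu\{g<0\}\le\varepsilon\}$ has a countable dense subset, and the conditions $g(x_i)<0$ are open.

Draw further independent points $x_{k+1},\dots,x_N$ from $\nu$. They all satisfy $g\ge0$ with probability at least $(1-\varepsilon)^{k/\varepsilon}\ge4^{-k}$. In that case the first $k$ points form a $k$-set, since $g$ plus a small positive constant separates them strictly from the others. By exchangeability, the probability in the lemma is at most
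\[
4^k\,2^{2m+k+1}\,\frac{\binom Nr}{\binom Nk}.
\]
Finally,
\[
\frac{\binom Nr}{\binom Nk}=\frac{\binom kr}{\binom{N-r}{k-r}}\le2^k\Big(\frac kN\Big)^{k-r}\le2^k\varepsilon^{k/4}.
\]
The product is at most $2^{7k+1}\varepsilon^{k/4}\le e^{6k}\varepsilon^{k/4}$. \qed

\section{Mathematical facts}

\begin{fact}[Gaussian singular values, see~\cite{vershynin}]\label{fact:gauss}
Let $A$ be a $p\times q$ standard Gaussian matrix with $p\le q$, and let $t\ge0$. Each of the events
\[
\sigma_{\max}(A)>\sqrt q+\sqrt p+t,\qquad \sigma_{\min}(A)<\sqrt q-\sqrt p-t
\]
has probability at most $e^{-t^2/2}$.
\end{fact}

\begin{fact}[Nets, see~\cite{vershynin}]\label{fact:net}
For $0<\delta\le1$, the unit sphere of $\R^q$ has a $\delta$-net of size at most $(3/\delta)^q$. Consequently, a cap of Euclidean radius $1$ has normalized measure at least $3^{-q}$.
\end{fact}

\begin{fact}[Upper Bound Theorem~\cite{mcmullen}]\label{fact:ubt}
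An $m$-dimensional polytope with at most $N$ vertices has at most
\[
\binom{N-\lceil m/2\rceil}{\lfloor m/2\rfloor}+\binom{N-\lfloor m/2\rfloor-1}{\lceil m/2\rceil-1}\le2\binom N{\lfloor m/2\rfloor}
\]
facets.
\end{fact}

\end{document}
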